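# Leaky Private Information Retrieval on $K$ Messages and Perfect Retrieval on $Ke^{-\epsilon}$ Messages: Reductions in Both Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a private information retrieval (PIR) system with $K$ messages can save by relaxing perfect privacy to pure $\epsilon$-differential privacy. Consider a fixed number of servers with any collusion pattern, and one-round codes that may declare failure with probability at most $1/2$. We prove that the least total communication satisfies

$$C_\epsilon(K)=\Theta\big(C_0(\lceil Ke^{-\epsilon}\rceil)+\log K\big),$$

uniformly in $K$, $\epsilon$ and the message length. The converse turns an arbitrary leaky code into a perfectly private one on fewer messages. For zero-error codes with at least two non-colluding servers we prove somewhat weaker reductions. For one-bit messages and fixed $\gamma\in(0,1]$, they show that polylogarithmic communication is possible at $\epsilon=(1-\gamma)\log K$ if and only if it is possible at $\epsilon=0$. A reduction with subpolynomial overhead and a public random string also holds for interactive, computationally secure protocols with honest-but-curious servers. Consequently, single-server leaky retrieval that downloads polynomially fewer than $Ke^{-\epsilon}$ bits implies oblivious transfer.

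## I. Introduction

In private information retrieval (PIR) [1], a user fetches one of $K$ messages replicated on $N$ servers without disclosing which one. For long messages the optimal download cost is known [2], and the TSC code [3] attains it. For short messages the queries must be counted too, and the optimal cost is a long-standing open problem. Two servers suffice for $K^{o(1)}$ communication [4]. A single server can beat the trivial download under computational assumptions [5], and doing so implies oblivious transfer [6].

These costs have motivated *leaky* PIR (L-PIR), in which the probabilities of a query under two demands may differ by a factor $e^\epsilon$ [7], [8]. Zhao, Huang, Tian and Sprintson [9] found a layered probability allocation for the TSC code that needs only $\epsilon=\log K+O(1)$ at any fixed download cost above one. The performance of their code for large $K$ is governed by the ratio $Ke^{-\epsilon}$. The same ratio appears in the lower bound of Patel, Persiano and Yeo [10] on the number of records touched, proved in a model where records are opaque objects. Converse bounds are also known for the download cost with long messages [8], [11], [12]. These results leave open whether a better leaky code could avoid the main difficulties of PIR. For example, it might achieve polylogarithmic total communication at $\epsilon=0.99\log K$ without any advance on perfect privacy.

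In this work we show that $Ke^{-\epsilon}$ is the effective size of the database for arbitrary codes. When $N$ is fixed and a constant probability of declared failure is allowed, one-round L-PIR on $K$ messages costs the same as perfect PIR on $\lceil Ke^{-\epsilon}\rceil$ messages, up to a constant factor and $O(\log K)$ bits. One direction is the familiar partition of the database into blocks. The contribution is the other direction. We store each message of a small database at about $e^\epsilon$ random positions and request a random copy. This averages the leakage down to a constant, and dummy queries then cancel it exactly. We also give versions, with larger losses, for zero-error codes, for other leakage measures and for computational privacy.

Several of the tools are known. The averaging step is a form of Wyner's soft covering [13], and discarding overly likely queries is familiar from smooth codes [14]. The exact repair of marginals is in the spirit of [15]. The computational reduction uses the dense model theorem [16], [17], and privacy amplification by Reed–Muller decoding as in [18]. To our knowledge, the resulting equivalence is new.

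## II. Preliminaries

### A. The PIR Coding Problem

Write $[1:K]=\{1,\dots,K\}$. Logarithms are natural unless a base is shown. Each of $N$ servers stores messages $W_1,\dots,W_K\in\{0,1\}^L$.

A code specifies a finite query set $\mathcal Q_n$ for server $n$. It consists of a prefix-free set of nonempty binary strings and a null query $\perp$, which means that the server is not contacted. On query $x$, the server returns a function of the messages of $\ell_n(x)$ bits. We set $|\perp|=\ell_n(\perp)=0$. To retrieve $W_k$, the user draws a tuple $q=(q_1,\dots,q_N)$ from a distribution $P_k$.

A tuple is *valid for $k$* if its answers determine $W_k$ for every database. If the tuple is not valid, the user declares failure. The *success probability* is $\min_k P_k(q\text{ is valid for }k)$, and the code is *zero-error* if this equals one. The *communication cost* is

$$C=\max_k\ \mathbb E_{q\sim P_k}\sum_{n=1}^N\big(|q_n|+\ell_n(q_n)\big).$$

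### B. The Differential Privacy Requirement

A collusion pattern is a family $\mathcal T$ of $J$ nonempty subsets of $[1:N]$, called coalitions, whose union is $[1:N]$. The servers are *non-colluding* if the coalitions are the singletons. For a measure $\nu$ on tuples, $\nu_T$ denotes its marginal on $T$ and $|\nu|$ its total mass. Inequalities between measures are pointwise.

**Definition 1.** A code is $(\epsilon,\xi)$-DP if $P_{k,T}(E)\le e^\epsilon P_{k',T}(E)+\xi$ for all $k,k'$, all $T\in\mathcal T$ and all events $E$. It is $\epsilon$-DP if $\xi=0$, and *perfectly private* if also $\epsilon=0$.

Let $C_\epsilon(K)$ be the infimum of the cost of $\epsilon$-DP codes with success probability at least $1/2$. Allowing failures follows [10]. Without them, a single server must send the whole database for every finite $\epsilon$ [8]. Let $Z_\epsilon(K)$ be the corresponding infimum for zero-error codes with $N\ge2$ non-colluding servers, which is the setting of [9]. We write

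$$K_\epsilon=\lceil Ke^{-\epsilon}\rceil,\qquad \bar P=\frac1K\sum_{k=1}^KP_k .$$

Outside the computational setting, all implied constants depend only on $N$.

### C. The Computational Setting

Let $\kappa$ be a security parameter. The number $N$ is fixed, $K$ and $L$ are at most polynomial in $\kappa$, and all parameters are efficiently computable. A *protocol* has polynomial-time parties and any number of rounds. For every database and demand, the user declares failure with probability at most $1/2$ and outputs a wrong message with negligible probability.

The servers follow the protocol. The view $V_T(W,k)$ of a coalition consists of the database, its coins and the messages it receives. The protocol is *computationally $\epsilon$-DP* if for every polynomial $s$ there is a negligible $\xi$ such that

$$\mathbb P\big(A(V_T(W,k))=1\big)\le e^\epsilon\,\mathbb P\big(A(V_T(W,k'))=1\big)+\xi(\kappa)\tag{1}$$

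for all $T,W,k,k'$ and all circuits $A$ of size at most $s(\kappa)$. It is *computationally private* if this holds with $\epsilon=0$.

## III. The Base PIR Codes

### A. Perfectly Private Codes

Three operations preserve perfect privacy. Messages can be removed by fixing them to zero. A code can be repeated independently $r$ times, at one extra flag bit per server and run, which raises its failure probability to the power $r$. Finally, the same query can be answered on $t$ separate databases. The last operation gives

$$C_0(tK)\le t\,C_0(K),\qquad Z_0(tK)\le t\,Z_0(K).\tag{2}$$

Both $C_0(1)$ and $Z_0(1)$ are at most $L+1$.

### B. The Partition Code

Partitioning was used for weakly private retrieval in [11]. Combining it with randomized response gives pure differential privacy.

**Proposition 1.** For $K\ge2$, $\;C_\epsilon(K)\le4C_0(K_\epsilon)+O(\log K)$.

*Proof.* Split the messages into $B=\min\{\lceil e^\epsilon/2\rceil,K\}$ blocks, padded to the common size $\lceil K/B\rceil\le2K_\epsilon$. The user sends one block label to all servers. The true label is sent with probability $e^\epsilon/(e^\epsilon+B-1)\ge2/3$, and each other label with probability $1/(e^\epsilon+B-1)$.

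Independently, the user generates two runs of a perfectly private code for the position of $k$ within its block. The servers answer on the announced block. Only the law of the label depends on $k$, so the code is $\epsilon$-DP. It succeeds with probability at least $(2/3)(3/4)=1/2$, and (2) bounds its cost. ∎

## IV. Main Result

The partition code is optimal up to a constant factor.

**Theorem 1.** For every collusion pattern and all $K\ge2$, $L\ge1$ and $\epsilon\ge0$,

$$C_\epsilon(K)=\Theta\big(C_0(K_\epsilon)+\log K\big).$$

The converse needs much less than differential privacy.

**Definition 2.** Let $a\ge1$ and $0<p\le1$. A pair $(k,q)$ is *good* if $q$ is valid for $k$ and $P_{k,T}(q_T)\le a\bar P_T(q_T)$ for all $T\in\mathcal T$. A code is *$(a,p)$-dominated* if $(k,q)$ is good with probability at least $p$ when $k$ is uniform and $q\sim P_k$.

An $\epsilon$-DP code with success probability $p$ is $(e^\epsilon,p)$-dominated.

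**Theorem 2.** Suppose a code for $K\ge2$ messages is $(a,p)$-dominated, with $a\le K$. Then there is a perfectly private code for $K'\ge pK/(16a)$ messages, with the same servers, collusion pattern and message length, such that:

1. Its success probability is at least $p/(16\cdot6^N)$, and at least $p/(16N^2)$ for non-colluding servers.
2. Each server answers one query of the original code. It does so on a database whose entries are zeros or copies of the $K'$ messages, in an arrangement fixed in advance.
3. The law of the query to server $n$ is a mixture of $\bar P_n$ and the point mass at $\perp$.

By properties 2 and 3, any nonnegative cost that a server incurs per query has expectation at most its average in the original code. This covers upload, download, and running time after preprocessing. The user's new sampling procedure need not be efficient.

For zero-error codes we have the following pair of reductions.

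**Theorem 3.** For $N\ge2$ non-colluding servers and all $K\ge2$, $L\ge1$ and $\epsilon\ge0$,

$$\Omega\left(\frac{Z_0(K_\epsilon)}{1+\epsilon}\right)\le Z_\epsilon(K)\le O\big(Z_0(K_\epsilon^2)+\log K\big).$$

Fix $N\ge 2$, $L=1$ and $\gamma\in(0,1]$, and let $\epsilon=(1-\gamma)\log K$, so that $K_\epsilon=\lceil K^\gamma\rceil$. Theorem 3 then shows that $Z_\epsilon(K)$ is polylogarithmic in $K$ if and only if $Z_0(K)$ is.

The next reduction is efficient and permits interaction.

**Theorem 4.** Let $\Pi$ be a computationally $\epsilon$-DP protocol for $K$ messages, as in Section II-C. There is a computationally private protocol for $K_\epsilon$ messages, with negligible failure probability, that consists of

$$R=\exp\big(O(\sqrt{\log\kappa}\,\log\log\kappa)\big)=\kappa^{o(1)}$$

parallel executions of $\Pi$ and polynomial-time local computation. It uses a public random string, which is independent of the database and is included in all views.

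The following consequences are proved in Appendix A. The first concerns other leakage measures. The maximal leakage to $T$ is $\log\sum_x\max_kP_{k,T}(x)$.

**Corollary 1.** A zero-error code has communication cost

- $\Omega(C_0(K_\rho))$ if its maximal leakage to each coalition is at most $\rho$;
- $\Omega(\gamma^3C_0(K_\epsilon))$ if it is $(\epsilon,\xi)$-DP with $J\xi\le1-\gamma$ and $\gamma>0$;
- $\Omega(C_0(K_\rho)/(1+\rho)^2)$ if $\sum_{T\in\mathcal T}I(k;q_T)\le\rho$ for a uniform demand $k$.

For non-colluding servers, requesting the message openly from one random server costs $L+O(\log K)$. This code is $(0,1/N)$-DP and has total mutual information $\log K$. The last two bounds therefore become trivial exactly where this code becomes admissible.

**Corollary 2.** Consider two non-colluding servers, $L=1$, and answers of at most one bit. The least cost of an $\epsilon$-DP code with success probability at least $1/2$ is $\Theta(K_\epsilon+\log K)$.

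For $N=2$, a query of the layered code in [9] is a subset of $[1:K]$ of expected size at most $2K_\epsilon$. It can be described in $O((1+\epsilon)K_\epsilon+\log K)$ bits on average. That code is thus within a factor $O(1+\epsilon)$ of optimal among all codes with one-bit answers, including nonlinear ones.

**Corollary 3.** Let $N=L=1$ and fix $\gamma>0$. If there is a computationally $\epsilon$-DP protocol in which the server always sends at most $\kappa^{-\gamma}K_\epsilon$ bits, then there is an oblivious transfer protocol secure against honest-but-curious parties.

This threshold is tight up to the factor $\kappa^{\gamma}$. Downloading the announced block in the partition code takes at most $2K_\epsilon$ bits and needs no assumption.

## V. Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, we first use Theorem 2 to show that every $(a,p)$-dominated code of cost $C$ satisfies

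$$C_0(\lceil K/a\rceil)=O(C/p^2).\tag{3}$$

A valid tuple downloads at least $L$ bits, so $C\ge pL$. If $a>K$, then (3) follows from $C_0(1)\le L+1$.

Otherwise, repeat the code of Theorem 2 independently $r=\lceil16\cdot6^N/p\rceil$ times. The failure probability is then at most $1/e$. Answer each query on $t=\lceil16/p\rceil$ databases, which accommodates $tK'\ge K/a$ messages. The cost is at most $r(tC+N)=O(C/p^2)$, proving (3).

Now take an $\epsilon$-DP code with success probability at least $1/2$. Applying (3) with $a=e^\epsilon$ and $p=1/2$ gives $C=\Omega(C_0(K_\epsilon))$.

By Markov's inequality, every $k$ has a valid tuple of cost at most $4C$. There are at most $2^{N(4C+1)}$ such tuples. Each downloads at most $4C$ bits, and hence is valid for at most $4C$ indices. Therefore

$$K\le4C\cdot2^{N(4C+1)}.\tag{4}$$

Since $C\ge1/2$, this gives $C=\Omega(\log K)$. ∎

## VI. Proof of Theorem 2

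The proof has two steps: A) merging indices into random groups reduces the domination factor from $a$ to a constant; B) an inclusion–exclusion identity removes the remaining leakage.

### A. Merging Indices

**Proposition 2.** Under the assumptions of Theorem 2, there are disjoint nonempty sets $G_1,\dots,G_{K'}\subseteq[1:K]$ with $K'\ge pK/(16a)$, and nonnegative measures $\nu_1,\dots,\nu_{K'}$, such that every tuple in the support of $\nu_j$ is valid for some $k\in G_j$, and

$$|\nu_j|\ge p/4,\qquad \nu_{j,T}\le4J\,\bar P_T\quad\text{for all }T\in\mathcal T.\tag{5}$$

*Proof.* Let $m=\lceil a\rceil\le K$. For an $m$-subset $G$ of $[1:K]$, put $P_G=\frac1m\sum_{k\in G}P_k$. Call $q$ *light for $G$* if $P_{G,T}(q_T)\le4J\bar P_T(q_T)$ for all $T\in\mathcal T$. Define

$$\nu_G(q)=\frac1m\sum_{k\in G}P_k(q)\,\mathbf 1\{(k,q)\text{ is good}\}\,\mathbf 1\{q\text{ is light for }G\}.$$

The marginal $\nu_{G,T}$ is at most $P_{G,T}$, and it vanishes wherever $P_{G,T}>4J\bar P_T$. Hence $\nu_{G,T}\le4J\bar P_T$.

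Let $G$ be uniformly random, and fix a good pair $(k,q)$ with $P_k(q)>0$. Then

$$\mathbb E\big[P_{G,T}(q_T)\mid k\in G\big]=\frac{P_{k,T}(q_T)}m+\frac{m-1}{m(K-1)}\sum_{k'\ne k}P_{k',T}(q_T)\le2\bar P_T(q_T),$$

because $a\le m$ and $(m-1)K\le m(K-1)$. By Markov's inequality and a union bound over the $J$ coalitions, $q$ is light with conditional probability at least $1/2$. Since $\mathbb P(k\in G)=m/K$, it follows that $\mathbb E|\nu_G|\ge p/2$.

Draw $g=\lfloor K/m\rfloor\ge K/(4a)$ disjoint $m$-subsets uniformly at random. For some outcome, their masses $|\nu_G|$ sum to at least $gp/2$. The sets of mass below $p/4$ contribute at most $gp/4$, and every mass is at most one. So at least $gp/4$ sets have mass at least $p/4$, and we keep these. ∎

The servers store the $j$-th new message at every position of $G_j$, and zeros at the unused positions. Every tuple in the support of $\nu_j$ is then valid for the $j$-th new message.

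### B. Exact Cancellation of the Leakage

For $S\subseteq[1:N]$, let $\nu^S$ be the image of $\nu$ under the map that replaces all queries outside $S$ by $\perp$. This operation is linear and satisfies $(\nu^S)^T=\nu^{S\cap T}$. Let $\Delta$ be the family of all subsets of coalitions, including $\emptyset$. For $S\in\Delta$, put

$$\beta_S=\sum_{U\in\Delta,\ U\supseteq S}(-1)^{|U\setminus S|}.$$

**Proposition 3.** For every measure $\nu$ and every $T\in\mathcal T$, $\;\big(\sum_{S\in\Delta}\beta_S\nu^S\big)^T=\nu^T$.

*Proof.* The left side equals $\sum_{U\in\Delta}\sum_{S\subseteq U}(-1)^{|U\setminus S|}\nu^{S\cap T}$. If $U$ contains some $n\notin T$, the inner terms with and without $n$ cancel in pairs. The remaining $U$ are all the subsets of $T$. Their terms sum to $\nu^T$ by Möbius inversion. ∎

Define

$$\mu_j=\nu_j+\sum_{S:\,\beta_S>0}\beta_S\big(4J\bar P^S-\nu_j^S\big)+\sum_{S:\,\beta_S<0}|\beta_S|\,\nu_j^S .$$

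Marginalizing (5) gives $\nu_j^S\le4J\bar P^S$ for every $S\in\Delta$. Thus every term is nonnegative and $\mu_j\ge\nu_j$. By Proposition 3, for each coalition $T$,

$$\mu_j^T=4J\sum_{S:\,\beta_S>0}\beta_S\,\bar P^{S\cap T},\tag{6}$$

which does not depend on $j$. In particular, $|\mu_j|=4J\Lambda$, where $\Lambda=\sum_{S:\beta_S>0}\beta_S$.

To retrieve message $j$, the user draws a tuple from $\mu_j/(4J\Lambda)$. Equation (6) gives perfect privacy. It also gives property 3, since every server belongs to a coalition. Property 2 holds by construction.

The success probability is at least $|\nu_j|/(4J\Lambda)\ge p/(16J\Lambda)$. In general, $J\le2^N$ and $\Lambda\le\sum_{U\in\Delta}2^{|U|}\le3^N$. For non-colluding servers, $\beta_{\{n\}}=1$ and $\beta_\emptyset=1-N$, so $J=\Lambda=N$. This proves property 1. ∎

## VII. Proof of Theorem 3

Throughout this section, $a=e^\epsilon$.

### A. From Leaky Codes to Perfect Codes

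Take a zero-error $\epsilon$-DP code of cost $C$. Then $C\ge L$, so the case $a>K$ is immediate. Otherwise, apply Proposition 2 with $p=1$, and store the $K'\ge K/(16a)$ messages as before. Choose any $k_j\in G_j$ and put

$$\pi_j=\Big(1-\frac1a\Big)\frac{\nu_j}{|\nu_j|}+\frac1aP_{k_j}.$$

This distribution is supported on tuples valid for message $j$. Differential privacy gives $a^{-1}\bar P_n\le P_{k_j,n}\le a\bar P_n$. Together with (5), this yields

$$a^{-2}\bar P_n\le\pi_{j,n}\le b\,\bar P_n,\qquad b=16N+1.\tag{7}$$

We hide each query in a list of independent samples from $\bar P_n$. Let

$$M=1+\lceil2b\log(2a^2)\rceil,\qquad\theta=\Big(1-\frac1{2b}\Big)^{M-1}\le\frac1{2a^2}.$$

By (7), $\pi'=(\pi_{j,n}-\theta\bar P_n)/(1-\theta)$ is a probability distribution with $\pi'\le2b\bar P_n$.

Consider the following experiment. Draw $X_1,\dots,X_M$ independently from $\bar P_n$. Independently accept each $X_i$ with $i<M$ with probability $\pi'(X_i)/(2b\bar P_n(X_i))$. Let $I$ be the first accepted index, or $M$ if there is none. Each trial accepts with probability $1/(2b)$, and an accepted sample has law $\pi'$. Hence $X_I$ has law $(1-\theta)\pi'+\theta\bar P_n=\pi_{j,n}$.

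The user draws $q\sim\pi_j$. For each $n$, the user then draws $(X_1,\dots,X_M,I)$ from this experiment conditioned on $X_I=q_n$, and sends the list without $I$. The server answers all $M$ queries.

Each list has law $\bar P_n^{\otimes M}$ for every $j$, so privacy is perfect. The answers to $q$ are always received, so the code is zero-error. Its cost is at most $M(C+N)$. Since $K_\epsilon\le16K'$, (2) gives $Z_0(K_\epsilon)=O((1+\epsilon)C)$.

### B. From Perfect Codes to Leaky Codes

Let $h=16K_\epsilon$. Take a perfectly private zero-error code for $h^2$ messages, and let $U_n$ be the law of its query to server $n$. If $h^2\ge K$, use this code directly.

Otherwise, partition the messages in two ways: into $B_1\le2K/h$ small blocks of size $h$, and into $B_2\le2K/h^2$ large blocks of size $h^2$, padding with zeros. The user proceeds as follows.

- With probability $1-1/h$, announce the true large block and run the private code on it.
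- With probability $1/h$, download the true small block from a uniformly random server. Every other server $n$ receives a decoy. With equal probability, the decoy is a request for a uniform small block, or a uniform large-block label with an independent query from $U_n$.

This code is zero-error. Server $n$ receives large-block label $i$ and query $x$ with probability

$$U_n(x)\left[\Big(1-\frac1h\Big)\mathbf 1\{i\text{ is true}\}+\frac{1-1/N}{2hB_2}\right].$$

It receives a request for small block $i$ with probability

$$\frac1h\left[\frac{\mathbf 1\{i\text{ is true}\}}N+\frac{1-1/N}{2B_1}\right].$$

The likelihood ratios are at most $1+4hB_2$ and $1+2B_1$, respectively. Both are at most $1+8K/h\le1+a/2\le a$, since $a\ge16K/h>2$.

The expected cost exceeds that of the private code by at most $NL+O(\log K)$. Finally, $Z_0(h^2)\le256Z_0(K_\epsilon^2)$ by (2), and $L\le Z_0(K_\epsilon^2)$. ∎

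## VIII. Proof of Theorem 4

Two difficulties are new here. The user cannot compute likelihoods, so the exact cancellation is replaced by Reed–Muller amplification. An interactive view may also depend on the database, so a random mask is used to make the database independent of the groups.

### A. The Construction

Assume $\kappa$ is large. Let $a=e^\epsilon$ and

$$t=\lceil\log\kappa\rceil,\quad v=\lceil\sqrt{\log\kappa}\rceil,\quad r=t^2,\quad d=\max\{2,\lceil K_\epsilon^{1/v}\rceil\},\quad M=tv(d-1)+1.$$

Let $\mathbb F$ be the field of size $2^w$ with $M<2^w\le2M$. Choose distinct points $u_1,\dots,u_{K_\epsilon}$ in a grid of side $d$ in $\mathbb F^v$. Interpolate a polynomial map $f:\mathbb F^v\to\mathbb F^L$, of degree less than $d$ in each variable, with $f(u_j)=W_j$. Its table has $|\mathbb F|^v\le(4tv)^vK_\epsilon$ entries. We regard each entry as $w$ pieces of $L$ bits.

Put $m=\lceil a\rceil(Mwr)^2$. If $m>K$, then $K_\epsilon\le2(Mwr)^2$, and the user simply retrieves every message $r$ times. Otherwise, let $g=\lfloor K/m\rfloor$ and split $\mathbb F^v$ into segments of at most $g$ points. At most $1+8(4tv)^v(Mwr)^2$ segments are needed.

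There is one execution of $\Pi$ for each combination of an index $i\in[1:M]$, a segment, one of the $w$ pieces, and one of $r$ repetitions. Since $d=\exp(O(\sqrt{\log\kappa}))$, the number $R$ of executions is as claimed.

Independently for each execution, the public string specifies uniformly random disjoint $m$-subsets $G_1,\dots,G_g$ of $[1:K]$ and a uniform mask $Y\in(\{0,1\}^L)^K$. The servers write the relevant piece of the $b$-th entry of the segment at all positions of $G_b$, and zeros at the unused positions. They add $Y$ bitwise and run $\Pi$ on the resulting database $X$.

To retrieve $W_j$, the user draws a uniformly random curve $\phi:\mathbb F\to\mathbb F^v$ of degree at most $t$ with $\phi(0)=u_j$. Let $x_i=\phi(z_i)$, where $z_1,\dots,z_M$ are fixed distinct nonzero field elements. Any $t$ of the $x_i$ are independent and uniform.

An execution with index $i$ is *active* if $x_i$ lies in its segment, say as the $b$-th point. In an active execution the user requests a uniform element of $G_b$. In every other execution the user requests a uniform element of $[1:K]$. These choices are independent given $\phi$.

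After removing the masks, the user knows every $f(x_i)$, except with probability at most $Mw2^{-r}$ plus a negligible term. The polynomial $f\circ\phi$ has degree at most $M-1$, so interpolation recovers $f(\phi(0))=W_j$.

### B. Privacy of the Construction

Fix the messages and a coalition $T$. In each execution, $X$ is uniform and independent of the groups and of the requested index. The mask is efficiently computable from $X$, the groups and the fixed messages. It therefore suffices to consider, for each execution, the groups and the view of $\Pi$.

Let $P_k$ now denote the law of $V_T(X,k)$ for uniform $X$. Given the groups and the requested indices, the views are independent and have the corresponding laws $P_k$.

First suppose that $P_k\le aP_*$ for all $k$ and some distribution $P_*$. For a uniform $m$-subset $G$, the variance bound for sampling without replacement gives

$$\operatorname{Var}\big(P_G(x)\big)\le\frac1{mK}\sum_kP_k(x)^2\le\frac am P_*(x)\bar P(x).$$

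Since $\mathbb EP_G=\bar P$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|P_G-\bar P\|_1\le\sqrt{a/m}\le\frac1{Mwr}.\tag{8}$$

In an inactive execution, the view has law $\bar P$ and is independent of the groups. In an active execution, the joint law of the groups and the view differs from this product law by the left side of (8), in $\ell_1$ norm.

Exactly $wr$ executions with index $i$ are active. Given $\phi$, the executions with index $i$ therefore have joint law $\Gamma+E_{x_i}$, where $\Gamma$ is a fixed distribution and $E_x$ is a signed measure with $\|E_x\|_1\le1/M$. The law of all executions is

$$\mathbb E_\phi\bigotimes_{i=1}^M(\Gamma+E_{x_i})=\sum_{S\subseteq[1:M]}\mathbb E_\phi\Big[\bigotimes_{i\in S}E_{x_i}\otimes\bigotimes_{i\notin S}\Gamma\Big].$$

The terms with $|S|\le t$ do not depend on $j$. The others have total norm at most

$$\sum_{i>t}\binom MiM^{-i}\le\sum_{i>t}\frac1{i!}\le\frac1{t!}.$$

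Thus any two demands give laws within total variation distance $1/t!$, which is negligible.

In general, the $P_k$ satisfy only the computational inequality obtained by averaging (1) over $X$. We use the following form of the dense model theorem [16], [17].

**Proposition 4.** For every polynomial $s$, all sufficiently large $\kappa$ and every $k$, there is a distribution $\tilde P_k\le aP_1$ that no circuit of size $s$ distinguishes from $P_k$ with advantage more than $1/s$.

*Proof.* See Appendix B.

Suppose a circuit of polynomial size $s_0$ distinguishes two demands with advantage $1/s_0$ for infinitely many $\kappa$. Apply Proposition 4 with a sufficiently large polynomial $s\ge4Rs_0$. Condition on the groups and the requested indices, and replace $P_k$ by $\tilde P_k$ one execution at a time. The other executions are independent of the one being replaced and can be hardwired into the circuit. Each replacement therefore changes the acceptance probability by at most $1/s$.

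After all replacements, the preceding analysis applies with $P_*=P_1$. The advantage is at most $2R/s+1/t!<1/s_0$ for large $\kappa$, a contradiction. ∎

## IX. Conclusion

For one-round codes with a fixed number of servers and a constant probability of declared failure, a leakage ratio exponent $\epsilon$ is worth a reduction of the database by a factor $e^\epsilon$, up to constant factors and $O(\log K)$ bits of communication. Any upper or lower bound on $C_0$ therefore gives the corresponding bound at every $\epsilon$. The exponent $\log K+O(1)$ of [9] is the point at which the effective database has constant size.

These reductions do not determine exact constants for long messages, and they do not reduce the storage of the original code. For zero-error codes, it remains open whether the factor $1+\epsilon$ and the square in Theorem 3 are necessary.

## Appendix A: Proofs of the Corollaries

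*Proof of Corollary 1.* Let $\lambda_T=P_{k,T}(q_T)/\bar P_T(q_T)$, where $k$ is uniform and $q\sim P_k$. In each case we verify Definition 2. The bound then follows from (3) and (2).

For maximal leakage,

$$\mathbb E\lambda_T=\sum_x\frac{\sum_kP_{k,T}(x)^2}{K\bar P_T(x)}\le\sum_x\max_kP_{k,T}(x)\le e^\rho .$$

Markov's inequality and a union bound show that the code is $(2Je^\rho,1/2)$-dominated.

For $(\epsilon,\xi)$-DP, fix $k$ and $T$, and let $E$ be the set on which $P_{k,T}>(2e^\epsilon/\gamma)\bar P_T$. Averaging Definition 1 over $k'$ gives

$$P_{k,T}(E)\le e^\epsilon\bar P_T(E)+\xi\le\tfrac\gamma2P_{k,T}(E)+\xi .$$

The union of these events over $T$ has probability at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. So the code is $(2e^\epsilon/\gamma,\gamma/2)$-dominated.

For mutual information, $\mathbb E\log\lambda_T=I(k;q_T)$. The negative part of $\log\lambda_T$ has mean at most one, because $x\log(1/x)\le1$. Hence $\mathbb E\sum_T(\log\lambda_T)_+\le\rho+J$. By Markov's inequality, the code is $(e^{\rho+J+1},1/(\rho+J+1))$-dominated. ∎

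*Proof of Corollary 2.* For the upper bound, use the partition code with one run of the following zero-error code from [1]. One server receives a uniform subset of the block, and the other receives the same subset with the desired position toggled. Each returns the parity of the selected bits.

For the lower bound we use [19, Theorem 8]. It states that a perfectly private two-server scheme for $n$ bits, with $t$-bit queries, one-bit answers and recovery probability $1/2+\eta$, has

$$t\ge\big(1-H(1/2+4\eta/7)\big)n-2,$$

where $H$ is the binary entropy in bits.

Take an $\epsilon$-DP code of cost $C$. By (4), $C=\Omega(\log K)$, so we may assume $e^\epsilon\le K$. Replace every query longer than $4C$ by $\perp$. This preserves $\epsilon$-DP and leaves success probability at least $1/4$. Theorem 2 then gives a perfectly private code with $n\ge Ke^{-\epsilon}/64$ and success probability at least $1/256$. Its queries can be written with $t\le4C+1$ bits. Guessing at random after a failure gives $\eta=1/512$, and therefore $C=\Omega(K_\epsilon)$. ∎

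*Proof of Corollary 3.* The server must sometimes send a bit, so $K_\epsilon\ge\kappa^\gamma$. Apply Theorem 4, with the user drawing the public string and sending it to the server. The result is a computationally private single-server protocol for $K_\epsilon$ bits, with negligible error, in which the server sends at most $\kappa^{o(1)-\gamma}K_\epsilon=o(K_\epsilon)$ bits. By [6], a single-server PIR protocol whose server sends fewer bits than the database contains implies oblivious transfer against honest-but-curious parties. ∎

## Appendix B: Proof of Proposition 4

We include the standard minimax argument. Here $a\le m\le K$, so $a$ is polynomially bounded.

Let $\delta=1/s$, and let $\mathcal D$ be the compact convex set of distributions $Q\le aP_1$. Suppose that no member of $\mathcal D$ has the required property. By the minimax theorem, there is a convex combination $\psi$ of size-$s$ circuits and their complements such that

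$$\mathbb E_{P_k}\psi\ge\delta+\max_{Q\in\mathcal D}\mathbb E_Q\psi .$$

A maximizing $Q$ assigns mass $aP_1(x)$ to the points $x$ in decreasing order of $\psi(x)$, until its total mass reaches one. If $\tau\in[0,1]$ is the value of $\psi$ at which it stops, the maximum equals $\tau+a\,\mathbb E_{P_1}(\psi-\tau)_+$. Consequently,

$$\mathbb E_{P_k}(\psi-\tau)_+\ge\delta+a\,\mathbb E_{P_1}(\psi-\tau)_+ .\tag{9}$$

Views have polynomial length. By Hoeffding's inequality and a union bound over all views, some average $\psi'$ of polynomially many of these circuits satisfies $|\psi'-\psi|\le\delta/(4a)$ everywhere. Then (9) holds for $\psi'$ with $\delta/2$ in place of $\delta$.

Since $(\psi'-\tau)_+=\int_\tau^1\mathbf 1\{\psi'>u\}\,du$, some threshold $u$ satisfies

$$P_k(\psi'>u)\ge\delta/2+aP_1(\psi'>u).$$

The test $\psi'>u$ has a circuit of polynomial size. For large $\kappa$, this contradicts (1) averaged over the database. ∎
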